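# A Short Proof That Kernelized Complete Conditional Stein Discrepancies Distinguish Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrepancy used to check a model should vanish exactly when the model is right. Singhal, Han, Lahlou and Ranganath introduced kernelized complete conditional Stein discrepancies (KCC-SDs) and proved that they have this property. This note gives a simpler proof of their theorem. The proof integrates by parts once, against the kernel itself, and reads both implications off the resulting identity. It needs no closed form, no Bochner integral, no Stein identity on the whole function space and no induction on dimension. The boundary terms vanish as a consequence of the hypothesis already made on the kernel, which may be unbounded.

## 1 Introduction

Stein discrepancies measure how far a sampling distribution $q$ is from a target $p$ whose normalizing constant is unknown. They serve as diagnostics for samplers (Gorham and Mackey, 2015, 2017) and as goodness-of-fit statistics (Chwialkowski et al., 2016; Liu et al., 2016). Both uses rest on two guarantees.

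1. **Zero under the null.** The discrepancy vanishes when $p=q$.
2. **Positive under alternatives.** The discrepancy is positive when $p\neq q$.

To avoid kernels in high dimensions, Singhal et al. (2019) compare $p$ and $q$ one coordinate at a time. Their main result, Theorems 2 and 3 of their paper, is that the resulting KCC-SD has both guarantees. Their proof first obtains a closed form through a Hilbert-space-valued integral. It then applies Stein's identity twice to reach a quadratic form in the difference of the scores. An induction on dimension shows that complete conditionals determine the joint distribution.

Two observations shorten this route. First, deciding whether the discrepancy vanishes does not require computing it, because testing against the kernel sections $k(\cdot,v)$ is enough. Second, integral strict positive definiteness is a statement about a double integral. Convergence of the inner integral is just what is needed to integrate by parts against almost every section. The whole argument, in Appendix B, takes half a page.

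**Related Work.** Writing the mean of a Stein operator in terms of a difference of scores is standard (Ley and Swan, 2013; Liu et al., 2016). The closest earlier argument is that of Chwialkowski et al. (2016, Theorem 2.2) for the ordinary kernelized Stein discrepancy. They identify the optimal test function with a kernel embedding of the score difference, and identity (6) below is their identity on a line. Their proof relies on their closed form, on Stein's identity over the whole function space, and on a theorem about $C_0$-universal kernels. Applied to each complete conditional, it covers only those kernels, all of which are bounded.

Liu et al. (2016, Proposition 3.3) prove separation in one line, because they define their discrepancy as the quadratic form. Connecting that form to the Stein operator (their Theorem 3.6) takes two integrations by parts, with the boundary terms assumed to vanish. Wang et al. (2018) likewise assume Stein's identity for their coordinate-wise kernels. Barp et al. (2024) derive Stein's identity from integrability of all the test functions and work without Bochner integrability. Here the integrability is deduced from the hypothesis on the kernel, and only for its sections.

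Jitkrittum et al. (2020) and Matteucci and Kalinke (2026) separate conditional models with the help of a second kernel on the conditioning variable, which the KCC-SD does not have. The device of changing one coordinate at a time, used in the last step of the proof, goes back to Brook (1964).

## 2 Kernelized Stein Discrepancies

Only the univariate construction is needed. For a positive function $p$ on $\mathbb R$ with score $b=(\log p)'$, the Langevin–Stein operator is

$$\mathcal A f=f'+bf .$$

Let $k:\mathbb R\times\mathbb R\to\mathbb R$ be the kernel of a reproducing kernel Hilbert space $\mathcal K$. This space contains the sections $\Phi_v=k(\cdot,v)$. A kernelized Stein discrepancy maximizes the mean of $\mathcal Af$ under the sampling distribution over a ball in $\mathcal K$.

Call $k$ *integrally strictly positive definite* (ISPD) if, for every $g\in L^1(\mathbb R)\cap L^2(\mathbb R)$ with $\|g\|_2>0$, the following iterated Lebesgue integral exists and is positive:

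$$\int\Big(\int g(u)\,k(u,v)\,g(v)\,du\Big)\,dv>0. \tag{1}$$

As usual, existence includes convergence of the inner integral for almost every $v$. Singhal et al. ask for (1) whenever $\|g\|_2>0$. Asking for it only on $L^1\cap L^2$ is a weaker hypothesis.

## 3 Kernelized Complete Conditional Stein Discrepancies

Let $p$ and $q$ be positive probability densities on $\mathbb R^d$. Fixing an index $j$ and the remaining coordinates $\boldsymbol x_{-j}$ determines a *line*, parametrized by $u=x_j$. "Almost every line" means every $j$ and almost every $\boldsymbol x_{-j}$. Since $q>0$, Lebesgue measure and the marginal $q(\boldsymbol x_{-j})$ have the same null sets.

The densities are assumed to have scores, in the sense that they are locally absolutely continuous on almost every line. Section 4 checks that this includes scores in the classical sense.

**Definition.** On a line, let $\rho(u)=q(u\mid\boldsymbol x_{-j})$ be the complete conditional. Let $\mathcal A$ be the Stein operator with $b(u)=\partial_u\log p(u,\boldsymbol x_{-j})$, and set

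$$\mu(v)=\mathbb E_\rho[\mathcal A\Phi_v],\qquad s=\sup\big\{\mathbb E_\rho[\mathcal Af]:\ f\in\mathcal K,\ \|f\|_{\mathcal K}\le\|\mu\|_{\mathcal K}\big\}. \tag{2}$$

The choice $f=0$ shows that $s=s_j(\boldsymbol x_{-j})$ is nonnegative. The KCC-SD is

$$\mathcal S(q,\mathcal A_p,\mathcal C_k)=\sum_{j=1}^d\mathbb E_{q(\boldsymbol x_{-j})}\big[s_j(\boldsymbol x_{-j})\big]\in[0,\infty]. \tag{3}$$

This is the definition of Singhal et al. The function $\mu$ is their $\mathbb E_{q(x_j\mid \boldsymbol x_{-j})}[\mathcal A^j\Phi_{x_j}]$ written pointwise, and the ball in (2) is their Stein set restricted to the line.

Any statement about $\mathcal S$ presupposes that it is defined. That is, the functions in $\mathcal K$ are differentiable, the means in (2) exist and $\mu\in\mathcal K$ on almost every line, and the integrands in (3) are measurable.

**The closed form.** The first result is the formula in Theorem 1 of Singhal et al. It is included for completeness and plays no part in the proof of Theorem 2.

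**Theorem 1 (Closed form).** *On each line, put*

$$k_{cc}^j(u,v;\boldsymbol x_{-j})=b(u)b(v)k(u,v)+b(u)\partial_vk(u,v)+b(v)\partial_uk(u,v)+\partial_v\partial_uk(u,v).$$

*Whenever the KCC-SD is defined, $s=\|\mu\|_{\mathcal K}^2$ on almost every line, and*

$$\mathcal S(q,\mathcal A_p,\mathcal C_k)=\sum_{j=1}^d\mathbb E_{q(\boldsymbol x_{-j})}\,\mathbb E_{u\sim\rho}\,\mathbb E_{v\sim\rho}\,k_{cc}^j(u,v;\boldsymbol x_{-j}).$$

Appendix A contains the proof.

**Distinguishing two distributions.** The main result contains Theorems 2 and 3 of Singhal et al. Their further hypotheses, that $k$ is twice differentiable in each argument and that $\mathcal S$ is finite, are not needed.

**Theorem 2 (Distinguishing distributions).** *Let $k$ be ISPD, and let $p,q>0$ satisfy*

$$\mathbb E_q\|\nabla\log p\|^2<\infty,\qquad \mathbb E_q\|\nabla\log q\|^2<\infty. \tag{4}$$

*Then $\mathcal S(q,\mathcal A_p,\mathcal C_k)=0$ if and only if $p=q$ almost everywhere.*

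On each line, $\mu$ turns out to be the kernel applied to $\rho\,(\log(p/q))'$. It therefore vanishes exactly when $p/q$ is constant on that line. Appendix B gives the full proof.

## 4 The hypotheses in practice

**Smoothness.** For continuously differentiable densities and kernels, absolute continuity is automatic. It also holds for the Laplace densities in the experiments of Singhal et al.

Functions that are merely differentiable are covered by the following form of the fundamental theorem of calculus (Rudin, 1987, Theorem 7.21): a function that is differentiable at every point of a compact interval, with integrable derivative, is an indefinite integral of that derivative. When $\rho$ is positive and continuous, every $\rho$-integrable function is locally integrable. This has two consequences.

- If $\log p$ and $\log q$ have partial derivatives everywhere and satisfy (4), then $p$ and $q$ are locally absolutely continuous on almost every line.
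- Each $\Phi_v$ is locally absolutely continuous, because $\Phi_v'=\mathcal A\Phi_v-b\Phi_v$ is locally integrable.

**Kernels.** The Gaussian and inverse multiquadric kernels have the form $\int e^{i\omega(u-v)}\lambda(\omega)\,d\omega$ with $\lambda$ positive and integrable. For them, the integral in (1) equals $\int|\hat g|^2\lambda$, which is positive for every nonzero $g\in L^1$. Adding $\psi(u)\psi(v)$ to such a kernel, with $\psi\in L^2$ smooth and unbounded, gives an unbounded ISPD kernel. Theorem 2 covers these as well.

One might try to weaken (1) further, by asking for positivity only when the integral happens to exist. Appendix C shows that both implications of Theorem 2 then fail.

## 5 Discussion

The table compares this proof with the original and with the shortest alternative I know how to assemble from the literature. That alternative applies the argument of Chwialkowski et al. on each line, and it yields the theorem only for $C_0$-universal kernels.

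| Ingredient | Singhal et al. | Chwialkowski et al., line by line | Appendix B |
|---|---|---|---|
| Closed form via a Bochner integral | used | used | not used |
| Stein's identity is used for | the whole Stein set | all of $\mathcal K$ | almost every $\Phi_v$ |
| Boundary terms | taken to vanish | separate lemma | vanish by (1) |
| $\mu=0$ forces equal scores | by (1) | by a universality theorem | by (1) |
| From lines to $\mathbb R^d$ | induction on $d$ | must be added | one chain of equalities |

The theorem is due to Singhal et al., and the score-difference identity is older. The contribution here is to obtain the full theorem from that identity directly, with the identity itself justified by the stated hypotheses. Since lines are treated separately, the proof also allows a different kernel for each coordinate. Like the original, it requires $q$ to have a score.

## Broader Impact

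This note concerns the proof of an existing guarantee and proposes no new method. Making the hypotheses explicit may help practitioners check whether the guarantee applies to their kernel.

## Appendix A. Closed Form

This is the usual representer calculation, carried out with weak integrals as in Barp et al. (2024).

*Proof of Theorem 1.* Fix a line on which (2) is defined, and set $b=0$ on the null set where the score does not exist. The functional $f\mapsto f'(u)$ on $\mathcal K$ is a pointwise limit of bounded functionals, namely difference quotients. By the uniform boundedness principle it is bounded. Hence $(\mathcal Af)(u)=\langle f,\xi_u\rangle$ for some $\xi_u\in\mathcal K$. Taking $f=\Phi_v$ gives

$$\xi_u(v)=\partial_uk(u,v)+b(u)k(u,v),\qquad\text{so}\qquad(\mathcal A\xi_u)(v)=k_{cc}^j(u,v;\boldsymbol x_{-j}).$$

If $f_n\to f$ in $\mathcal K$, then $\mathcal Af_n\to\mathcal Af$ pointwise. So $\mathcal A:\mathcal K\to L^1(\rho)$ has closed graph, and $f\mapsto\mathbb E_\rho[\mathcal Af]$ is bounded. Evaluating this functional on the sections shows that its representer is $\mu$. By Cauchy–Schwarz, the supremum in (2) is attained at $f=\mu$, and

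$$s=\|\mu\|_{\mathcal K}^2=\mathbb E_{u\sim\rho}(\mathcal A\mu)(u)=\mathbb E_{u\sim\rho}\langle\xi_u,\mu\rangle=\mathbb E_{u\sim\rho}\mathbb E_{v\sim\rho}(\mathcal A\xi_u)(v).$$

Substituting this into (3) gives the formula. ∎

## Appendix B. Distinguishing Distributions

The proof uses one fact from calculus. For a locally absolutely continuous function $F$ on $\mathbb R$,

$$F,F'\in L^1\quad\Longrightarrow\quad F\text{ is bounded and }\int F'=0. \tag{5}$$

Indeed, $F'\in L^1$ gives $F$ limits at $\pm\infty$, and $F\in L^1$ forces both limits to be zero.

*Proof of Theorem 2.*

**One integration by parts.** On a line, let $\delta=(\log(p/q))'=b-\rho'/\rho$. By (4) and Fubini's theorem, $\rho'/\rho$ and $\delta$ lie in $L^2(\rho)\subset L^1(\rho)$ on almost every line. Fix such a line on which (2) is defined. Then $\rho$ is bounded by (5), so the positive function $w=(1+|\delta|)\rho$ lies in $L^1\cap L^2$. Convergence of the inner integral in (1), with $g=w$, says that $w\Phi_v\in L^1$ for almost every $v$. For these $v$, both $\rho\Phi_v$ and its derivative

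$$(\rho\Phi_v)'=\rho\,\mathcal A\Phi_v-\rho\,\delta\,\Phi_v$$

are integrable. By (5),

$$\mu(v)=\int k(u,v)\,\rho(u)\delta(u)\,du\qquad\text{for almost every }v. \tag{6}$$

**One line.** On the same line,

$$s=0\iff\mu=0\iff\delta=0\text{ almost everywhere}.$$

For the first equivalence, if $\mu=0$ then the ball in (2) is $\{0\}$, so $s=0$. If $\mu(v)\ne0$ for some $v$, the ball contains $\pm\varepsilon\Phi_v$ for small $\varepsilon>0$, so $s\ge\varepsilon|\mu(v)|>0$.

For the second, if $\delta=0$ almost everywhere, then the continuous function $\mu$ vanishes by (6). If $\mu=0$, then (6) shows that the integral in (1) is zero for $g=\rho\delta\in L^1\cap L^2$. Hence $\delta=0$ almost everywhere.

**All lines.** By (3), it follows that $\mathcal S=0$ exactly when $r=p/q$ is constant on almost every line. If $p=q$ almost everywhere, this holds by Fubini's theorem and continuity along lines. Conversely, if it holds, then for almost every $(\boldsymbol x,\boldsymbol y)\in\mathbb R^{2d}$,

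$$r(\boldsymbol x)=r(y_1,x_2,\dots,x_d)=r(y_1,y_2,x_3,\dots,x_d)=\dots=r(\boldsymbol y),$$

because the $j$th equality can fail only when $(y_1,\dots,y_{j-1},x_{j+1},\dots,x_d)$ lies in a null set. So $r$ equals a constant almost everywhere. That constant is $1$, since $p$ and $q$ are probability densities. ∎

## Appendix C. Why the integral in (1) must exist

This appendix is not used above. It shows that the ISPD hypothesis cannot be read as positivity only where the integral converges.

**Proposition 1.** *There are smooth positive densities $p\ne q$ on $\mathbb R$ and a smooth kernel $k$ with the following properties. The pairs $(p,q)$ and $(p,p)$ satisfy (4). The integral in (1) is positive for every nonzero $g\in L^1\cap L^2$ for which it exists. Nevertheless,*

$$\mathcal S(q,\mathcal A_p,\mathcal C_k)=0\qquad\text{and}\qquad\mathcal S(p,\mathcal A_p,\mathcal C_k)>0.$$

*Proof.* Let $p$ be the standard normal density and $P$ its distribution function. The function $F=P/p$ is analytic and unbounded, and $\mathcal AF=(pF)'/p=1$. Let $q\neq p$ be a smooth positive density equal to $p$ outside a compact set. Then (4) holds for both pairs, and $g_0=bq-q'$ is nonzero with compact support. Since $qF=P$ outside a compact set,

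$$\int g_0F=\int q\,\mathcal AF-\int(qF)'=1-1=0. \tag{7}$$

Let $\mathcal K_0$ be the space of the Gaussian kernel, with sections $\phi_u$. Its functions are analytic and bounded, with bounded derivatives. By Section 4, the map $Tg=\int g(u)\phi_u\,du$ is injective on $L^1$. Put $m=Tg_0\ne0$. For $f\in\mathcal K_0$, integration by parts gives $\mathbb E_p[\mathcal Af]=0$ and $\mathbb E_q[\mathcal Af]=\int fg_0=\langle f,m\rangle$. Define

$$k(u,v)=\big\langle\phi_u-F(u)m,\ \phi_v-F(v)m\big\rangle_{\mathcal K_0}.$$

The space $\mathcal K$ of this kernel consists of the functions $h=f-\langle f,m\rangle F$ with $f\in\mathcal K_0$. They satisfy

$$\mathbb E_q[\mathcal Ah]=0,\qquad \mathbb E_p[\mathcal Ah]=-\langle f,m\rangle.$$

Since $F\notin\mathcal K_0$, the map $f\mapsto h$ is injective and hence an isometry. Both functionals are therefore bounded on $\mathcal K$, and both discrepancies are defined. The first functional is zero and the second is not, which gives the two claims about $\mathcal S$.

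Now suppose the integral in (1) exists for some nonzero $g\in L^1\cap L^2$. As a function of $u$, $k(u,v)$ is a bounded function plus $F(u)\big(F(v)\|m\|^2-m(v)\big)$. The coefficient of $F(u)$ is analytic and unbounded in $v$, so it is nonzero almost everywhere. Convergence of the inner integral therefore forces $gF\in L^1$. With $c=\int gF$, the integral in (1) equals

$$\|Tg-cm\|^2=\|T(g-cg_0)\|^2 .$$

If this were zero, then $g=cg_0$. Equation (7) would give $c=c\int g_0F=0$, and hence $g=0$, a contradiction. ∎
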